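# Compressed Identification of Continuous-Time Stochastic Regression Models Using Randomized Sampling: Strong Consistency and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how accurately a sparse parameter of a continuous-time linear stochastic regression model can be identified from samples. The error bound of Xie, Zhang, Wang and Gan for compressed least squares does not tend to zero, and it needs Lipschitz regressors and a sampling rate that tends to infinity. We construct a compressed instrumental variable algorithm that samples at random instants. It converges almost surely in all coordinates that enter the output, under a non-persistent condition that weighs the excitation of sparse directions against the oscillation between samples. Feedback, discontinuous regressors and bounded sampling rates are allowed. For bounded $\alpha$-Hölder regressors whose energy and sparse excitation on $[0,T]$ are both of order $T^a$, we determine the best almost sure rate attainable from $O(T^\beta)$ samples, $\beta>0$, including its iterated logarithm. On this class, consistent estimation is possible exactly when $\beta\ge(1-a)(1+\frac1{2\alpha})$, whereas every nonrandomized procedure fails when $\beta\le1+\frac{1-a}{2\alpha}$. The results are asymptotic in fixed dimension, and the support search is combinatorial.

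**Keywords** Compressed estimation, continuous-time model, instrumental variable, non-persistent excitation, randomized sampling, sparse identification.

## 1 Introduction

Estimating parameters from signals generated under feedback is a basic task of system identification. In discrete time, Lai and Wei [1] proved that least squares (LS) is strongly consistent when the smallest eigenvalue of the information matrix outgrows the logarithm of the largest. Sparse parameters have been treated by penalization and thresholding [2, 3], and by running the recursion on compressed regressors [4, 5].

A continuous-time model raises a further difficulty. An output increment depends on the whole regressor path between two samples, and that path is not observed. Zhu, Gan and Liu [6] controlled the resulting error by shrinking the sampling intervals $\delta_k$. Xie, Zhang, Wang and Gan [7] combined this approach with compressed sensing. They assume sparse Lipschitz regressors, $\sum\delta_k^2=\infty$, $\sum\delta_k^4<\infty$, a restricted isometry condition and compressed persistent excitation. Their main result, [7, Theorem 4.4], bounds the squared error by a constant proportional to the square of a restricted isometry constant.

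That bound does not vanish, and its sampling requirement is costly. By Hölder's inequality, a grid with $\sum\delta_k^4<\infty$ needs at least a constant times $T^{4/3}$ points to cover $[0,T]$, and it has $\sum\delta_k^2=O(T^{2/3})$ there. For bounded regressors, the squared error bound of [7, Theorem 4.2] is therefore no smaller in order than $T^{-2/3}$, even without compression.

Slow sampling is known to suffice when more structure is available. Zhou, Li and Zhang [8] identify a stable linear state equation at the optimal rate from $O(T)$ samples by inverting its exact discretization. Irregular or random sampling has been used for linear systems with exponential polynomial inputs [9] and for Markov models [10, 11]. Recent continuous-time instrumental variable (IV) methods treat stationary processes observed at random gaps [12], or at a vanishing step [13]. Here the regressor obeys no known equation and need not be stationary.

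This paper makes three contributions.

1) We give an algorithm whose estimation step has dimension at most twice the sparsity. Under a non-persistent sparse excitation condition, its error bound has no compression floor and no discretization bias (Theorem 4.2). The sampling intervals need not shrink, and the regressor need not be continuous.

2) A variant uses exactly the samples of [7]. Under the hypotheses of [7], it is consistent whenever the explicit error bound of [7] is at most $13\|\theta\|$. It also recovers all coefficients that enter the output when the number of active regressors does not exceed the compressed dimension (Corollary 4.4).

3) For bounded Hölder regressors with energy and sparse excitation of order $T^a$, we find the optimal almost sure rate at every polynomial sampling budget (Theorem 4.6). The lower bound covers all estimators and all adaptive sampling rules. For $a=1$, the squared error is $O(T^{-1}\log\log T)$ with $O(T)$ samples, a budget at which no nonrandomized procedure is consistent on the class.

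Several ingredients are classical: random sampling against aliasing [14], randomized and antithetic quadrature [15, 16], instrumental variables [17], repeated queries for unbiased products [18], and merging and pruning supports [19]. The step specific to this paper is a causal IV equation that is unbiased under feedback and whose matrix, given the regressor path on a window, has a positive semidefinite expected symmetric part.

Section 2 presents the tools and the model, and Section 3 the algorithm. Section 4 proves the results. Section 5 works out an example, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 Some Preliminaries

#### 2.1.1 Matrix Theory

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $e_l$ for the coordinate vectors. Put $\operatorname{sym}A=(A+A^{\rm T})/2$. A vector is $p$-sparse if its support has at most $p$ elements. The relation $a_n\asymp b_n$ means $a_n=O(b_n)$ and $b_n=O(a_n)$. Implied constants may depend on the dimensions, the parameter and the sample path.

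#### 2.1.2 Stochastic Processes

Let $\{\mathcal G_k\}$ be a filtration. Let $z_k\in\mathbb R^m$ be $\mathcal G_k$-measurable, and let $\varepsilon_k$ be $\mathcal G_{k+1}$-measurable with $\mathbb E[e^{t\varepsilon_k}|\mathcal G_k]\le e^{t^2/2}$ for all real $t$. By Hoeffding's lemma, this inequality holds if $\varepsilon_k$ is conditionally centered and $|\varepsilon_k|\le1$. Put
$$Z_n=\sum_{k\le n}z_k\varepsilon_k,\qquad V_n=\sum_{k\le n}z_kz_k^{\rm T}.$$

**Lemma 2.1** (see [20, Theorem 1]) *For $\tau>0$ and $\pi\in(0,1)$, with probability at least $1-\pi$,*
$$Z_n^{\rm T}(V_n+\tau I)^{-1}Z_n\le\log\det(I+V_n/\tau)+2\log(1/\pi)\quad\text{for all }n.$$

We need the following consequence. Bounds of a similar form appear in [21].

**Lemma 2.2** *Almost surely there is a finite $\tau_0$ such that, for all $\tau\ge\tau_0$, all $k\le n$ and all unit vectors $x$,*
$$(x^{\rm T}Z_k)^2\le(x^{\rm T}V_nx+2\tau)\big[m\log(1+\|V_n\|/\tau)+5\log\log\tau\big].$$

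*Proof* Apply Lemma 2.1 with the pairs $(2^j,j^{-2})$. By the Borel–Cantelli lemma, its conclusion holds for all large $j$. Take $j=\lceil\log_2\tau\rceil$, and use the Cauchy–Schwarz inequality and $V_k\preceq V_n$. ∎

#### 2.1.3 Compressed Sensing Theory

The restricted isometry constant $\gamma_s$ of $D\in\mathbb R^{d\times m}$ is the least number with $|\|Dx\|^2-\|x\|^2|\le\gamma_s\|x\|^2$ for all $s$-sparse $x$ [22]. If the supports of $x$ and $y$ have at most $s$ elements in total, then
$$|y^{\rm T}(D^{\rm T}D-I)x|\le\gamma_s\|x\|\|y\|.\tag{1}$$

### 2.2 Continuous-Time Stochastic Regression Model

Consider
$$o_t=\int_0^t\theta^{\rm T}\varphi_s\,ds+B_t,\qquad t\ge0.\tag{2}$$
Here $\{B_t,\mathcal F_t\}$ is a standard Wiener process, and $\theta\in\mathbb R^m$ is $p$-sparse with $p\le m$ known. The regressor $\varphi$ is adapted, with right-continuous and locally bounded paths.

Let $J$, assumed nonempty, be the set of coordinates in which the path of $\varphi$ is not identically zero. Coefficients outside $J$ do not enter the output. The target is therefore the vector $\theta^\circ$ that equals $\theta$ on $J$ and zero elsewhere. When all coordinates are active, $\theta^\circ=\theta$. Let $S^*$ be the support of $\theta^\circ$, and put
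$$\Sigma=\{x:\ \|x\|=1,\ x\text{ is }2p\text{-sparse and supported in }J\}.$$

For comparison, we denote the following hypotheses of [7] by (H):

- The samples lie on a grid $\{t_k\}$ whose gaps satisfy $\sum\delta_k^2=\infty$ and $\sum\delta_k^4<\infty$.
- The regressor $\varphi$ in (2) is Lipschitz, and each $\varphi_{t_k}$ is $3p$-sparse.
- The sensing matrix $D\in\mathbb R^{d\times m}$ satisfies $\gamma_{3p}+3\gamma_{4p}<2$.
- For a positive definite $P_0$ and a constant $M$,
$$\mu_n:=\lambda_{\min}\Big(P_0^{-1}+\sum_{k\le n}\delta_k^2D\varphi_{t_k}\varphi_{t_k}^{\rm T}D^{\rm T}\Big)\to\infty,\qquad1+\sum_{k\le n}\delta_k^2\|D\varphi_{t_k}\|^2\le M\mu_n.$$

With $\gamma=\gamma_{4p}$, the explicit form [7, (38)] of the main theorem there says that the error is eventually at most $\Gamma\|\theta\|$, where
$$\Gamma=\frac{32\gamma\sqrt{M/(1-\gamma)}}{\sqrt{3(1-\gamma)}-\sqrt{1+\gamma_{3p}}}.\qquad\text{In particular,}\quad\Gamma^2\ge\frac{512}{3}\cdot\frac{2M\gamma^2}{(1-\gamma)^2}.\tag{3}$$

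## 3 Compressed IV Algorithm Based on Sampling Data

Fix deterministic windows $I_k=[t_k,s_k)$, $k\ge1$, with lengths $\delta_k>0$ and $s_k\le t_{k+1}$. Gaps between windows are allowed. Fix weights $w_k>0$ with $\sup_kw_k/\delta_k<\infty$. Each window yields a matrix $X_k$ and a vector $Y_k$, by one of two rules.

**Randomized rule (R).** Draw $(\xi_k,\zeta_k)$ uniformly from $(0,1)^2$. Put $\xi_{k,1}=\xi_k$, $\xi_{k,2}=1-\xi_k$, and
$$u_{k,i}=s_k-\xi_{k,i}\delta_k,\qquad v_{k,i}=s_k-\zeta_k\xi_{k,i}\delta_k,\qquad i=1,2.$$
Sample at these four instants and at $s_k$, and set
$$X_k=w_k\sum_{i=1}^2\xi_{k,i}\varphi_{u_{k,i}}\varphi_{v_{k,i}}^{\rm T},\qquad Y_k=\frac{w_k}{\delta_k}\sum_{i=1}^2\varphi_{u_{k,i}}(o_{s_k}-o_{u_{k,i}}).\tag{4}$$
The instrument $\varphi_{u_{k,i}}$ precedes the noise increment that it multiplies. The later sample $\varphi_{v_{k,i}}$ estimates the unobserved average of $\varphi$ over $[u_{k,i},s_k)$.

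**Endpoint rule (E).** Set $X_k=w_k\varphi_{t_k}\varphi_{t_k}^{\rm T}$ and $Y_k=(w_k/\delta_k)\varphi_{t_k}(o_{s_k}-o_{t_k})$. With $s_k=t_{k+1}$ and $w_k=\delta_k^2$, these are the samples and weights of [7].

For either rule, put
$$A_n=\sum_{k\le n}X_k,\qquad b_n=\sum_{k\le n}Y_k,\qquad R_n=1+\sum_{k\le n}\|X_k\|_F.$$
Let $J_n$ be the set of coordinates that are nonzero in some regressor sample from the first $n$ windows. For an index set $W$ and $k<n$, let $\widehat\theta[W;k,n]$ be the vector $y$ supported in $W$ that solves the rows indexed by $W$ of
$$(A_n-A_k)y=b_n-b_k.$$
Take it to be zero if $W$ is empty or this square system is singular.

**Algorithm 1** Compressed IV algorithm

**Initialization:** Set $n_0=0$ and $S_0=\emptyset$. Output zero until the first stage ends.

**for** each stage $j=1,2,\dots$ **do**

**Step 1** Compression. Choose a candidate set $C_j$ with $|C_j|\le p$, and keep only the coordinates in $W_j=(S_{j-1}\cup C_j)\cap J_{n_{j-1}}$.

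**Step 2** Low-dimensional estimation. Accumulate the $W_j$-blocks of $X_k$ and $Y_k$. End the stage at the first index $n_j>n_{j-1}$ for which
$$x^{\rm T}(A_{n_j}-A_{n_{j-1}})x\ge R_{n_{j-1}}\quad\text{for all unit }x\text{ supported in }W_j.\tag{5}$$

**Step 3** Reconstruction. Let $S_j\subseteq W_j$ index the $\min(p,|W_j|)$ entries of $\widehat\theta[W_j;n_{j-1},n_j]$ that are largest in modulus. For $n_j\le n<n_{j+1}$, output $\theta_n=\widehat\theta[S_j;n_{j-1},n]$.

We consider two ways of choosing the candidates.

- *Cyclic search.* The sets $C_j$ run periodically through all $p$-subsets of $\{1,\dots,m\}$.
- *Sketched search.* Draw $\Pi\in\mathbb R^{2p\times m}$ with independent standard Gaussian entries, and maintain $\Pi A_n$ and $\Pi b_n$. At each index $n=\nu_i:=\min\{n:R_n\ge2^i\}$, $i\ge1$, minimize $\|\Pi(b_n-A_ny)\|$ over $p$-sparse $y$ supported in $J_n$. Let $C_j$ be the support of the latest minimizer, or the empty set if there is none yet.

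**Remark 3.1** Since $S_j\subseteq W_j\cap W_{j+1}$, the output is computed from blocks that are already stored. With cyclic search the state consists of $O(p^2)$ numbers and $m$ bits, and a window costs $O(m+p^3)$ operations. However, one cycle has $\binom mp$ stages, and $R_n$ at least doubles in each stage with $W_j\ne\emptyset$, so the transient can be extremely long. Sketched search avoids waiting for a cycle, at the price of $O(pm)$ memory and occasional best-subset computations. Neither version needs a bound on $\|\theta\|$ or an excitation constant.

To state the assumptions, let
$$\bar\varphi_k=\frac1{\delta_k}\int_{I_k}\varphi_t\,dt,\qquad\omega_k=\sup_{u,v\in I_k}\|\varphi_u-\varphi_v\|,$$
and define
$$H_n=\sum_{k\le n}w_k\bar\varphi_k\bar\varphi_k^{\rm T},\qquad\lambda_n=\min_{x\in\Sigma}x^{\rm T}H_nx,\qquad q_n=\sum_{k\le n}w_k\omega_k^2,\qquad r_n=\operatorname{tr}H_n+q_n,$$
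$$\sigma_n=1+\max_{k\le n}w_k\omega_k^2,\qquad\ell_n=\log\frac{r_n}{\lambda_n+q_n}+\log\log r_n,\qquad\rho_n=\sigma_n\ell_n\Big(\frac1{\lambda_n}+\frac{q_n}{\lambda_n^2}\Big).$$

**Assumption 3.2** Under rule (R), the pair $(\xi_k,\zeta_k)$ is $\mathcal F_{s_k}$-measurable and independent of $\mathcal F_{s_k-}=\sigma(\bigcup_{t<s_k}\mathcal F_t)$. Under rule (E), $\sup_nq_n<\infty$ almost surely (a.s.).

**Assumption 3.3** (Sparse excitation condition) Almost surely, $\lambda_n\to\infty$ and $\rho_n\to0$.

**Remark 3.4** Under (R), Assumption 3.2 says that the plant does not learn the random instants before the window closes. It holds, after enlarging the filtration, for any random number generator independent of the plant. It also permits control laws that use earlier estimates.

When $q_n$ is bounded, Assumption 3.3 follows from $\lambda_n\to\infty$ and $\log r_n=o(\lambda_n)$. This is the Lai–Wei condition, imposed only on sparse directions. For bounded regressors and windows of a fixed length and weight, it suffices that $\lambda_n/\sqrt{n\log n}\to\infty$.

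## 4 Performance Results of Algorithm 1

Put $\eta_n=b_n-A_n\theta=b_n-A_n\theta^\circ$. We first show that, in sparse directions, the sampled equations behave like normal equations built from the unobserved averages $\bar\varphi_k$.

**Theorem 4.1** *Under Assumptions 3.2 and 3.3, almost surely there is a sequence $\epsilon_n=O(\sqrt{\rho_n})$ such that, for all large $n$, all $k\le n$ and all $x\in\Sigma$,*
$$|x^{\rm T}(A_k-H_k)x|+|x^{\rm T}\eta_k|\le\epsilon_n\,x^{\rm T}H_nx.\tag{6}$$
*Moreover, $\|\eta_n\|^2=O(\sigma_nr_n\log r_n)$ a.s.*

*Proof* Call a sum $Z_n$ as in Section 2.1.2 *controlled* if $V_n\preceq C\sigma_n(H_n+q_nI)$ for some constant $C$ and all $n$. For such a sum, apply Lemma 2.2 with $\tau=\sigma_n(\lambda_n+q_n)$. Since $\|V_n\|\le C\sigma_nr_n$ and $\sigma_n\le1+r_n$, we get
$$\max_{k\le n}(x^{\rm T}Z_k)^2=O\big(\sigma_n\ell_n(x^{\rm T}H_nx+\lambda_n+q_n)\big)\tag{7}$$
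uniformly over unit vectors $x$.

If $x\in\Sigma$, then $h=x^{\rm T}H_nx\ge\lambda_n$, and so $(h+\lambda_n+q_n)/h^2\le2(\lambda_n+q_n)/\lambda_n^2$. Hence
$$\max_{k\le n}|x^{\rm T}Z_k|=O(\sqrt{\rho_n})\,x^{\rm T}H_nx\quad\text{uniformly on }\Sigma.$$
Also, (7) gives $\|Z_n\|^2=O(\sigma_nr_n\log r_n)$. For rule (R), it therefore suffices to express the quantities in (6) through finitely many controlled sums. We use the convention $0/0=0$.

*The matrix term.* For a symmetric function $F$ on $I_k\times I_k$, a change of variables gives
$$\mathbb E\sum_{i=1}^2\xi_{k,i}F(u_{k,i},v_{k,i})=\frac2{\delta_k^2}\iint_{t_k<u<v<s_k}F(u,v)\,du\,dv=\frac1{\delta_k^2}\iint_{I_k\times I_k}F(u,v)\,du\,dv.\tag{8}$$
On $I_k$, write $\widetilde\varphi_t=\varphi_t-\bar\varphi_k$, and set
$$\chi_k=\sum_i\xi_{k,i}(\widetilde\varphi_{u_{k,i}}+\widetilde\varphi_{v_{k,i}}),\qquad E_k=\sum_i\xi_{k,i}\operatorname{sym}(\widetilde\varphi_{u_{k,i}}\widetilde\varphi_{v_{k,i}}^{\rm T}).$$
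Because $\xi_{k,1}+\xi_{k,2}=1$, we have $\|\chi_k\|\le2\omega_k$, $\|E_k\|\le\omega_k^2$, and
$$x^{\rm T}X_kx-w_k(x^{\rm T}\bar\varphi_k)^2=w_k(x^{\rm T}\bar\varphi_k)(x^{\rm T}\chi_k)+w_kx^{\rm T}E_kx.\tag{9}$$

Take $\mathcal G_k=\mathcal F_{s_k-}$. The path of $\varphi$ on $I_k$ is $\mathcal G_k$-measurable, and $\int_{I_k}\widetilde\varphi_t\,dt=0$. By (8) and Assumption 3.2, $\chi_k$ and $E_k$ are centered given $\mathcal G_k$. For coordinates $l,l'$, consider
$$(z_k,\varepsilon_k)=\Big(2w_k\omega_k\bar\varphi_k,\ \frac{(\chi_k)_l}{2\omega_k}\Big)\qquad\text{and}\qquad(z_k,\varepsilon_k)=\Big(w_k\omega_k^2e_{l'},\ \frac{(E_k)_{l'l}}{\omega_k^2}\Big).$$
These choices give $V_n\preceq4\sigma_nH_n$ and $V_n\preceq\sigma_nq_nI$, respectively, so the sums are controlled. By (9), $x^{\rm T}(A_k-H_k)x$ is the sum of the corresponding $m+m^2$ terms $x_l\,x^{\rm T}Z_k$.

*The residual.* By (2) and (4),
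$$Y_k-X_k\theta=\sum_iw_k\varphi_{u_{k,i}}\Big(\psi_{k,i}+\frac{B_{s_k}-B_{u_{k,i}}}{\delta_k}\Big),$$
where
$$\psi_{k,i}=\xi_{k,i}\,\theta^{\rm T}\Big(\frac1{s_k-u_{k,i}}\int_{u_{k,i}}^{s_k}\varphi_t\,dt-\varphi_{v_{k,i}}\Big).$$
Fix $i$, and note that
$$\sum_{k\le n}w_k\varphi_{u_{k,i}}\varphi_{u_{k,i}}^{\rm T}\preceq2(H_n+q_nI).\tag{10}$$

For the terms containing $\psi_{k,i}$, take $\mathcal G_k=\mathcal F_{s_k-}\vee\sigma(\xi_k)$. Given $\mathcal G_k$, the instant $v_{k,i}$ is uniform on $(u_{k,i},s_k)$. Thus $\psi_{k,i}$ is conditionally centered, and $|\psi_{k,i}|\le\|\theta\|\omega_k$. With $z_k=w_k\|\theta\|\omega_k\varphi_{u_{k,i}}$, the sum is controlled by (10).

For the Wiener terms, take $\mathcal G_k=\mathcal F_{t_k}\vee\sigma(\xi_k,\varphi_{u_{k,i}})$ and
$$z_k=w_k\delta_k^{-1/2}\varphi_{u_{k,i}},\qquad\varepsilon_k=\delta_k^{-1/2}(B_{s_k}-B_{u_{k,i}}).$$
The field $\mathcal F_{s_k-}$ contains $\mathcal F_{t_k}$ and determines $\varphi$ on $I_k$ and, by continuity, $B$ on $[0,s_k]$. Since $\xi_k$ is independent of it, we may freeze $\xi_k$. Then $u_{k,i}$ is deterministic, and the increment is independent of $\mathcal F_{u_{k,i}}$. Hence $\varepsilon_k$ has law $N(0,\xi_{k,i})$ given $\mathcal G_k$. The sum is controlled by (10) and the boundedness of $w_k/\delta_k$.

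In all three cases, $\mathcal G_k\subseteq\mathcal F_{s_k}\subseteq\mathcal G_{k+1}$ and $\varepsilon_k$ is $\mathcal F_{s_k}$-measurable, as required. This settles rule (R).

*Rule (E).* Let $q=\sup_nq_n$ and $h=x^{\rm T}H_nx$. For unit $x$, the triangle inequality gives
$$\big|(x^{\rm T}A_kx)^{1/2}-(x^{\rm T}H_kx)^{1/2}\big|\le\sqrt q.\tag{11}$$
Thus $|x^{\rm T}(A_k-H_k)x|\le2\sqrt{qh}+q$ for $k\le n$. The Wiener part of $\eta_k$ is controlled as above, with $\mathcal G_k=\mathcal F_{t_k}$. The remaining part is $\sum_{l\le k}w_l\varphi_{t_l}\theta^{\rm T}(\bar\varphi_l-\varphi_{t_l})$. By the Cauchy–Schwarz inequality and (11), its inner product with $x$ has modulus at most $\|\theta\|\sqrt q(\sqrt h+\sqrt q)$.

On $\Sigma$, both deterministic bounds are $O(\lambda_n^{-1/2})h=O(\sqrt{\rho_n})h$. For arbitrary unit $x$, the second is $O(\sqrt{r_n})$. ∎

We now obtain the error bound in the original space.

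**Theorem 4.2** *Under Assumptions 3.2 and 3.3, almost surely every stage of Algorithm 1 ends. Almost surely on the event that $S^*\subseteq C_j$ for infinitely many $j$,*
$$\|\theta_n-\theta^\circ\|^2=O\Big(\sigma_n\ell_n\Big(\frac1{\lambda_n}+\frac{q_n}{\lambda_n^2}\Big)\Big)\longrightarrow0.\tag{12}$$
*For cyclic search this event has probability one. For sketched search, $S^*\subseteq C_j$ holds a.s. for all large $j$, provided that $\Pi$ is independent of $(\varphi,B,\{\xi_k,\zeta_k\})$ and $\sigma_nr_n\log^5r_n=o(\lambda_n^2)$ a.s.*

*Proof* By (6), $x^{\rm T}A_nx\ge(1-\epsilon_n)\lambda_n\to\infty$ uniformly on $\Sigma$. Unit vectors supported in $W_j$ belong to $\Sigma$, so each stage ends. Taking $x=e_l$ shows that $J_n=J$ eventually. The assertion about cyclic search follows as well.

Let $j$ be so large that (6) holds with $\epsilon_n\le1/9$ for all $n\ge n_j$. Let $x$ be a unit vector supported in $W_j$. By (5),
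$$x^{\rm T}A_{n_{j-1}}x\le R_{n_{j-1}}\le x^{\rm T}(A_{n_j}-A_{n_{j-1}})x.$$
For $n\ge n_j$, this and (6) give
$$x^{\rm T}A_{n_{j-1}}x\le\tfrac12x^{\rm T}A_{n_j}x\le\tfrac12(1+\epsilon_n)x^{\rm T}H_nx.$$
Consequently,
$$x^{\rm T}(A_n-A_{n_{j-1}})x\ge\big(\tfrac12-\tfrac32\epsilon_n\big)x^{\rm T}H_nx\ge\tfrac13x^{\rm T}H_nx.\tag{13}$$
Thus discarding the earlier stages loses only a constant factor of information.

Suppose that $S^*\subseteq W\subseteq W_j$. By (13), the system defining $\widehat\theta[W;n_{j-1},n]$ is nonsingular. If its error $y=\widehat\theta[W;n_{j-1},n]-\theta^\circ$ is nonzero, then $x=y/\|y\|$ satisfies
$$\|y\|\,x^{\rm T}(A_n-A_{n_{j-1}})x=x^{\rm T}(\eta_n-\eta_{n_{j-1}})\le2\epsilon_nx^{\rm T}H_nx.$$
Therefore
$$\|\widehat\theta[W;n_{j-1},n]-\theta^\circ\|\le6\epsilon_n,\qquad n\ge n_j.\tag{14}$$

For large $j$, we have $J_{n_{j-1}}=J$ and $12\epsilon_{n_j}<|\theta^\circ_l|$ for all $l\in S^*$. For such $j$, (14) shows that $S^*\subseteq W_j$ implies $S^*\subseteq S_j\subseteq W_{j+1}$. One sufficiently late candidate containing $S^*$ therefore forces $S^*\subseteq S_j$ from then on. Applying (14) with $W=S_j$ proves (12).

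For sketched search, condition on $(\varphi,B,\{\xi_k,\zeta_k\})$. This fixes $J$, the matrices $A_n$ and the indices $\nu_i$. Since $x^{\rm T}A_nx\le R_n\le1+2r_n$, each $\nu_i$ is finite and $i=O(\log r_{\nu_i})$.

The least singular value of a $2p\times k$ standard Gaussian matrix, $k\le2p$, is at most $t$ with probability at most $(2p)^{3/2}t$. Indeed, it is at least $k^{-1/2}$ times the smallest distance from a column to the span of the others, and each such distance stochastically dominates $|N(0,1)|$.

Apply this with $t=i^{-2}$ to the restriction of $\Pi$ to each space $A_{\nu_i}\operatorname{span}\{e_l:l\in W\}$, where $W\subseteq J$ and $|W|\le2p$. By the Borel–Cantelli lemma, for large $i$ and $n=\nu_i$,
$$\|\Pi A_nx\|\ge i^{-2}\|A_nx\|\ge\tfrac12i^{-2}\lambda_n,\qquad x\in\Sigma.$$
The vector $\theta^\circ$ is eventually feasible, so the minimizer $y_i$ satisfies $\|\Pi A_n(y_i-\theta^\circ)\|\le2\|\Pi\eta_n\|$. By Theorem 4.1,
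$$\|y_i-\theta^\circ\|^2=O(\sigma_nr_n\log^5r_n/\lambda_n^2)\to0.$$
Hence the support of $y_i$ eventually contains $S^*$. ∎

**Remark 4.3** The bound in [7, Theorem 4.2] consists of a noise term, a compression term and a discretization term of the form $q_n/\lambda_n$. In (12) the compression term is absent. Up to the factor $\sigma_n\ell_n$, the discretization term has gained a second factor $\lambda_n^{-1}$. Under rule (R), the accumulated oscillation may therefore be as large as the excitation, or larger. If $\sigma_n=O(1)$ and $r_n=O(\lambda_n)$, the bound is $O(\log\log\lambda_n/\lambda_n)$.

**Corollary 4.4** *Assume (H). Run Algorithm 1 on the same samples, using rule (E), $w_k=\delta_k^2$ and cyclic search. If (a) $\Gamma\le13$, or (b) $|J|\le d$ a.s., then*
$$\|\theta_n-\theta^\circ\|^2=O(\log\log\mu_n/\mu_n)\quad\text{a.s.}$$
*In case (a), $\theta^\circ=\theta$.*

*Proof* The Lipschitz condition gives $q_n=O(\sum_k\delta_k^4)=O(1)$. The restricted isometry property gives $\operatorname{tr}A_n\le M\mu_n/(1-\gamma)$, so $r_n=O(\mu_n)$. By (11) and Theorem 4.2, it suffices to bound $x^{\rm T}A_nx$ below on $\Sigma$ by a positive multiple of $\mu_n$. Note that $DA_nD^{\rm T}\succeq(\mu_n-\|P_0^{-1}\|)I$.

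In case (b), this inequality forces the submatrix $D_J$ of columns in $J$ to have rank $d$. It is then square and invertible, and $x^{\rm T}A_nx\ge(\mu_n-\|P_0^{-1}\|)\|D_J\|^{-2}$ on $\Sigma$ for large $n$.

In case (a), split any $2p$-sparse unit vector $x$ into two $p$-sparse parts with disjoint supports. By (1),
$$|\varphi_{t_k}^{\rm T}x-(D\varphi_{t_k})^{\rm T}Dx|\le\sqrt2\gamma\|\varphi_{t_k}\|.$$
The triangle inequality now yields
$$(x^{\rm T}A_nx)^{1/2}\ge\sqrt{\mu_n}\Big(\sqrt{1-\gamma}-\gamma\sqrt{2M/(1-\gamma)}-o(1)\Big).$$
Since $13^2<512/3$, (3) gives $2M\gamma^2<(1-\gamma)^2$, so the limiting constant is positive. Taking $x=e_l$ shows that every coordinate lies in $J$. ∎

**Remark 4.5** When $\Gamma>13$, the zero estimate already satisfies the bound of [7]. This always happens if $d\le m/2$. To see it, note that comparing traces gives $M\ge d$, and that the normalized columns of $D$ have inner products of modulus at most $\gamma/(1-\gamma)$. Welch's bound [23] says that among $m$ unit vectors in $\mathbb R^d$ some pair has squared inner product at least $(m-d)/(d(m-1))$. Hence $2M\gamma^2>(1-\gamma)^2$, and (3) gives $\Gamma>13$.

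Thus case (a) concerns only mild compression. In general (H) does not imply Assumption 3.3, and it cannot imply consistency: it allows two coordinates of $\varphi$ to coincide, in which case no method can separate their coefficients.

We now determine how many samples are needed. For $\alpha,a\in(0,1]$, let $\mathcal R(\alpha,a)$ be the class of systems (2) whose regressor almost surely satisfies
$$\sup_t\|\varphi_t\|<\infty,\qquad\|\varphi_t-\varphi_s\|\le L|t-s|^\alpha\quad\text{for all }s,t,$$
$$\int_0^T\|\varphi_t\|^2dt=O(T^a),\qquad\liminf_{T\to\infty}T^{-a}\min_{x\in\Sigma}\int_0^T(x^{\rm T}\varphi_t)^2dt>0.\tag{15}$$
The constants are unknown and may depend on the path.

A *procedure of order $\beta>0$* reads $(\varphi,o)$ at instants $0=\tau_0<\tau_1<\cdots$. Each instant is a measurable function of the earlier readings and of private random numbers independent of $(\varphi,B)$. For a deterministic constant $C$, at most $C(1+T)^\beta$ instants lie in $[0,T]$, whatever the readings. The procedure outputs an estimate $\widehat\theta(T)$ based on its random numbers and the readings up to time $T$. Put
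$$c=\frac{1-a}{2\alpha},\qquad\kappa=\min\{a,\ a+\beta-1-c\},\qquad\mathcal I(T)=\int_1^Tt^{\kappa-1}dt.$$

**Theorem 4.6** *Let $\alpha,a\in(0,1]$ and $\beta>0$.*

*1) Suppose that $\kappa\ge0$. There are random windows, with a law depending only on $(\alpha,a,\beta)$, for which Algorithm 1 with rule (R), $w_k=\delta_k$ and either search is a procedure of order $\beta$ satisfying, for every system in $\mathcal R(\alpha,a)$,*
$$\|\widehat\theta(T)-\theta^\circ\|^2=O\Big(\frac{\log\log\mathcal I(T)}{\mathcal I(T)}\Big)\quad\text{a.s.}$$

*2) There is a deterministic regressor $\varphi=fe_1$ satisfying the conditions of $\mathcal R(\alpha,a)$ such that the following holds for every procedure of order $\beta$ and Lebesgue-almost every $\vartheta$, with $\theta=\vartheta e_1$. If $\kappa<0$, then $P(\widehat\theta(T)\to\theta)=0$. If $\kappa\ge0$, then*
$$\limsup_{T\to\infty}\frac{\mathcal I(T)}{\log\log\mathcal I(T)}\|\widehat\theta(T)-\theta\|^2>0\quad\text{a.s.}$$

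*3) If $\beta\le1+c$, no procedure of order $\beta$ without private random numbers converges a.s. to $\theta^\circ$ on all of $\mathcal R(\alpha,a)$.*

*Proof* 1) We may assume $\beta\le1+c$, since lowering $\beta$ to $1+c$ does not change $\kappa$. Then $a-\kappa=1+c-\beta\ge0$.

For $j\ge0$, divide $O_j=[2^j,2^{j+1})$ into $\lceil2^{j\beta}\rceil$ equal blocks, and put $K_j=\lceil2^{j(a-\kappa)}\rceil$. Independently for each block, draw $G$ with $P(G=g)=2^{-g}$, $g\ge1$. Cut the block into $GK_j$ equal cells, and choose one uniformly as a window. Its length is at most $2^{-jc}/G$. There are $O((1+T)^\beta)$ sampling instants in $[0,T]$.

Let $\Delta_j$ be the contribution of the windows in $O_j$ to $H_n$, and let $U_i=\sum_{j<i}2^{j\kappa}\asymp\mathcal I(2^i)$. Fix the path of $\varphi$; expectations below are over the windows. The Hölder condition gives $\sigma_n=O(1)$. It also shows that $O_j$ contributes at most
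$$2L^2\,2^{j\beta}\,2^{-jc(1+2\alpha)}=2L^2\,2^{j\kappa}$$
to $q_n$. By the Cauchy–Schwarz inequality and (15),
$$\mathbb E\operatorname{tr}\Delta_j\le K_j^{-1}\int_{O_j}\|\varphi_t\|^2dt=O(2^{j\kappa}).\tag{16}$$

Let $x\in\Sigma$ and $f=x^{\rm T}\varphi$. On a cell of length $\delta$ where $f$ has average $\bar f$, we have $\delta\bar f^2\ge\int f^2-L^2\delta^{1+2\alpha}$. Keeping only the outcome $G=g$ gives, for every $g\ge1$,
$$x^{\rm T}(\mathbb E\Delta_j)x\ge\frac{2^{-g}}{gK_j}\Big(\int_{O_j}f^2-L^2g^{-2\alpha}2^{ja}\Big).\tag{17}$$

By (15), there is an integer $k_0$ such that $\int_{2^j}^{2^{j+k_0}}f^2\ge2^{ja}$ for all large $j$, uniformly in $x\in\Sigma$. Divide by $K_{j+k_0}$ and sum over these $j\le i-k_0$. The sequence $K_j$ is nondecreasing, and each interval $O_l$ is counted at most $k_0$ times. Hence, for some $c_1>0$ and all large $i$,
$$\sum_{j<i}K_j^{-1}\int_{O_j}f^2\ge c_1U_i.$$
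Also $\sum_{j<i}2^{ja}/K_j\le U_i$. Choosing $g$ with $L^2g^{-2\alpha}\le c_1/2$ in (17), we obtain a constant $c_2>0$ with
$$\sum_{j<i}x^{\rm T}(\mathbb E\Delta_j)x\ge c_2U_i\quad\text{for all }x\in\Sigma\text{ and all large }i.\tag{18}$$

The windows are independent and have length at most one. Thus each entry of $\Delta_j$ has variance at most $\sup_t\|\varphi_t\|^2\,\mathbb E\operatorname{tr}\Delta_j=O(2^{j\kappa})$. The series $\sum_j2^{j\kappa}/U_{j+1}^2$ converges, also when $\kappa=0$. Kolmogorov's strong law therefore gives $\sum_{j<i}(\Delta_j-\mathbb E\Delta_j)=o(U_i)$ a.s.

Let $n$ be the number of windows completed by time $T$. Using (16), (18), monotonicity and $U_{i+1}\asymp U_i$, we find that $\lambda_n\asymp r_n\asymp\mathcal I(T)$. Theorem 4.2, applied conditionally on the windows, proves the claim for both searches.

2) Take $f(t)=(1+t)^{-\alpha c}\cos\big((1+t)^{1+c}\big)$. This function is bounded, and $\int_0^Tf^2\asymp T^a$. For $0\le t-s\le1$,
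$$|f(t)-f(s)|\le C_1(1+s)^{-\alpha c}\min\{1,(1+s)^c(t-s)\}\le C_1(t-s)^\alpha.$$
Hence $fe_1$ satisfies the conditions of the class.

The second mean value theorem gives $|\int_s^tf|\le2(1+s)^{-\alpha c-c}$. Also $|\int_s^tf|\le(t-s)(1+s)^{-\alpha c}$. Put $F_k=\int_{\tau_{k-1}}^{\tau_k}f$ and $h_k=\tau_k-\tau_{k-1}$. These two bounds and the Cauchy–Schwarz inequality yield
$$\frac{F_k^2}{h_k}\le\min\Big\{2(1+\tau_{k-1})^{a-1-c},\ \int_{\tau_{k-1}}^{\tau_k}f^2\Big\}.$$
Only $O(2^{j\beta})$ indices have $1+\tau_{k-1}\in[2^j,2^{j+1})$. So there is a deterministic constant $C_2$ such that, whatever the readings,
$$\sum_{\tau_k\le T}\frac{F_k^2}{h_k}\le Q(T):=C_2(1+\mathcal I(T)),\qquad T\ge1.\tag{19}$$

We simulate the experiment from a single process $\Psi_u=\vartheta u+B'_u$, where $B'$ is a Wiener process. Let $\mathcal Y_u$ be generated by $\Psi$ up to time $u$ and by all auxiliary random numbers. Put $\Theta_k=\sum_{l\le k}F_l^2/h_l$. As its $k$-th output increment, give the procedure
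$$\frac{h_k}{F_k}(\Psi_{\Theta_k}-\Psi_{\Theta_{k-1}}),$$
or an independent $N(0,h_k)$ variable if $F_k=0$. Inductively, $\Theta_k$ is a stopping time that is known at time $\Theta_{k-1}$. By the strong Markov property, the increment has conditional law $N(\vartheta F_k,h_k)$, as in (2). By (19), the first coordinate $\widehat\vartheta(T)$ of the estimate is $\mathcal Y_{Q(T)}$-measurable.

Give $\vartheta$ the prior $N(0,1)$. Its law given $\mathcal Y_u$ is $N(\Psi_u/(1+u),1/(1+u))$. If $\kappa<0$, then $Q$ is bounded. Any limit of $\widehat\vartheta(T)$ is then $\mathcal Y_u$-measurable for a fixed finite $u$, and equals $\vartheta$ with probability zero.

If $\kappa\ge0$, choose $T_j$ with $1+Q(T_j)=2^j$ for large $j$. Put $\mathcal Y^j=\mathcal Y_{Q(T_j)}$ and $\bar\vartheta_j=\mathbb E[\vartheta|\mathcal Y^j]$. Given $\mathcal Y^j$, the variable $\bar\vartheta_{j+1}$ is Gaussian with variance $2^{-j-1}$. Let $\Lambda_j$ be the interval with center $\widehat\vartheta(T_j)$ and half-length $(2^{-j-1}\log j)^{1/2}$. Then
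$$P(\bar\vartheta_{j+1}\notin\Lambda_j\,|\,\mathcal Y^j)\ge P\big(|N(0,1)|>\sqrt{\log j}\big),$$
and the right side is not summable. By the conditional Borel–Cantelli lemma, $\bar\vartheta_{j+1}\notin\Lambda_j$ infinitely often. For each such $j$, symmetry of the posterior gives $P(\vartheta\notin\Lambda_j|\mathcal Y^{j+1})\ge1/2$.

The event $\mathcal E_l=\bigcup_{j\ge l}\{\vartheta\notin\Lambda_j\}$ is determined by $\bigvee_j\mathcal Y^j$, because $\vartheta=\lim_j\bar\vartheta_j$. By Lévy's zero–one law, $P(\mathcal E_l|\mathcal Y^{j+1})$ converges to the indicator of $\mathcal E_l$. It is at least $1/2$ infinitely often, so $P(\mathcal E_l)=1$ for every large $l$. Thus
$$|\widehat\vartheta(T_j)-\vartheta|^2\ge2^{-j-1}\log j\quad\text{infinitely often, a.s.}$$
Since $2^j\asymp\mathcal I(T_j)$, this is the stated bound under the prior. In both cases, Fubini's theorem gives the assertion for almost every $\vartheta$.

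3) Given the procedure, construct $f$ and $o_t=2\int_0^tf_s\,ds+B_t$ recursively. At time $\tau_k$ the next instant is already determined, so we may set
$$f_t=\min\{t-\tau_k,\ \tau_{k+1}-t,\ (1+t)^{-c}\}^\alpha,\qquad\tau_k\le t\le\tau_{k+1},$$
with $\tau_{k+1}=\infty$ if sampling stops. This process is adapted, bounded and $\alpha$-Hölder. It vanishes at every sampling instant, and $f_t^2\le(1+t)^{a-1}$.

Since $\beta\le1+c$, there is $\epsilon\in(0,1)$ such that, for all $T\ge1$, the points of $[0,T]$ within $\epsilon(1+T)^{-c}$ of a sampling instant have measure at most $T/2$. Hence $\int_0^Tf^2\asymp T^a$. The systems $(\theta,\varphi)=(2e_1,fe_1)$ and $(e_1,2fe_1)$ both belong to $\mathcal R(\alpha,a)$, and they give identical readings. The estimate cannot converge to both parameters. ∎

**Remark 4.7** Parts 1) and 2) show that strong consistency on $\mathcal R(\alpha,a)$ is attainable exactly when $\beta\ge(1-a)(1+\frac1{2\alpha})$. For Lipschitz regressors and $O(T)$ samples, this means $a\ge1/3$. At $\beta=1+c$, the squared error is $O(T^{-a}\log\log T)$. No larger polynomial budget improves this order, yet nonrandomized procedures are still inconsistent at that budget. For independent identically distributed observations, iterated logarithm lower bounds are due to Farrell [24] and to Duchi and Haque [25].

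## 5 An Example

We treat analytically the system simulated in [7]. It has $m=100$, $p=5$, and
$$\varphi_t=[\sin t,\ \cos t,\ \sqrt t,\ 1+\sin2t,\ 2-\cos2t,\ 0,\dots,0]^{\rm T},$$
$$\theta=[0.3,\ 1.2,\ 0.8,\ 0,\dots,0,\ 0.1,\ 0,\ 0.2]^{\rm T}.$$
Here $J=\{1,\dots,5\}$. The coefficients $0.1$ and $0.2$ do not affect the data, so no method can identify them.

Use rule (R) with $I_k=[k-1,k)$ and $w_k=1$. Since $|J|=p$, we may simply take $C_j=J_{n_{j-1}}$. We have $\sigma_n=O(1)$, $q_n=O(n)$ and $r_n\asymp n^2$.

Divide the third row and column of $H_n/n$ by $\sqrt n$. The partial sums of $e^{\mathrm ilk}$ over $k$ are bounded for $l=1,\dots,4$. By summation by parts, the leading $5\times5$ block therefore converges to the Gram matrix of
$$2\sin\tfrac12\,\sin\psi,\quad2\sin\tfrac12\,\cos\psi,\quad\sqrt u,\quad1+\sin1\,\sin2\psi,\quad2-\sin1\,\cos2\psi,$$
where $(u,\psi)$ is uniform on $[0,1]\times[0,2\pi]$. These functions are linearly independent, so $\lambda_n\asymp n$. Theorem 4.2 gives
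$$\|\theta_n-\theta^\circ\|^2=O(\log n/n)\quad\text{a.s.}$$
Thus five samples per unit time recover every identifiable coefficient, although $r_n/\lambda_n\to\infty$.

## 6 Concluding Remarks

Under a non-persistent sparse excitation condition, selecting coordinates in stages removes the error floor of compressed LS, and a causal randomized IV equation removes the need for ever faster sampling. On the classes $\mathcal R(\alpha,a)$, the resulting algorithm attains the best almost sure rate at every polynomial budget for which consistency is possible.

The analysis keeps $m$ and $p$ fixed and does not bound the transient. It also allows sampling instants to be arbitrarily close together. Finite-time bounds, polynomial-time support search under stronger excitation, and samplers with a minimum spacing are left for further work.
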